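\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{On the Number of Large-Margin Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The perceptron's compression shows that $n$ points in the unit ball have $O(n^{1/\eps^2})$ linear partitions of margin $\eps$. We determine how far this bound can be improved. The true exponent is $k=\lfloor (1-\eps)^2/(4\eps^2)\rfloor$, and we find the maximum number of partitions up to a factor that depends only on $k$. At the margins where the exponent jumps, the maximum is exactly $2\sum_{i\le k}\binom ni$ for large $n$. For small margins we also find the asymptotics of its logarithm, uniformly in $n$.
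\end{abstract}

\section{Introduction}

A basic measure of the power of a family of classifiers is the number of ways in which it can label $n$ points. For hyperplanes through the origin of $\RR^d$, Cover's function counting theorem~\cite{Cover} says that the maximum is $2\binom{n-1}{\le d-1}$, where $\binom{n}{\le k}=\sum_{i\le k}\binom ni$. In high dimension one usually counts only the hyperplanes that stay far from the data. These give the robust concepts of Arriaga and Vempala~\cite{AV}.

\medskip

\begin{defn}
Let $0<\eps<1$ and let $\cX$ be a finite subset of the unit ball of a Euclidean space. A map $Y:\cX\to\{\pm1\}$ is an $\eps$-partition if some unit vector $w$ satisfies $Y(x)\,w\cdot x\ge\eps$ for all $x\in\cX$. We denote by $N(n,\eps)$ the largest number of $\eps$-partitions of a set of at most $n$ points, in any dimension.
\end{defn}

By Novikoff's theorem~\cite{Nov}, the perceptron describes each $\eps$-partition by at most $1/\eps^2$ signed points. Hence $N(n,\eps)\le(2(n+1))^{1/\eps^2}$, a bound due to Ben-David, Eiron and Simon~\cite{BES}. Moran, Nachum, Panasoff and Yehudayoff~\cite[Section~6]{MNPY} use it for dimension reduction, and give an example showing that the exponent is correct up to a constant factor.

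The best upper bound we know of in the literature is $\binom{n}{\le 1/\eps^2}$. It comes from the Sauer--Shelah lemma~\cite{Sauer,Shelah} and the bound $1/\eps^2$ on the VC dimension (see~\cite{Vapnik}). Orthonormal points attain both Novikoff's bound and the bound on the VC dimension, so neither of these two quantities can be reduced.

\subsubsection*{Overview}

We show that the number of partitions is nevertheless much smaller, and we construct point sets that attain it. The relevant parameter is
\[
\kappa=\frac{(1-\eps)^2}{4\eps^2},
\]
which equals the integer $k$ at the margin $\eps_k=1/(2\sqrt k+1)$. The results come in four parts, and we discuss earlier work next to each of them.

\textbf{(i) Examples (Section~\ref{sec:ex}).}
We turn every Euclidean ball of radius $2\sqrt\kappa$ that is centered in $[-1,1]^n$ into a family of $\eps$-partitions. A center at a vertex recovers the known embedding of $k$-element sets, which appears up to constants in~\cite{MNPY} and with the asymptotically optimal margin in~\cite{BBKP}. Other centers give the larger families that are needed in parts (ii) and (iv).

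\textbf{(ii) The growth rate (Section~\ref{sec:rate}).}
With $k=\lfloor\kappa\rfloor$, we prove that
\[
N(n,\eps)=\Theta_k\Big(n^k\cdot\min\Big\{n,\frac1{k+1-\kappa}\Big\}\Big).
\]
The exponent is thus less than a quarter of $1/\eps^2$. It is always an integer, which is not so for general VC classes~\cite{Assouad}. The second factor describes the passage from one exponent to the next. For $\eps>1/3$ the number of partitions is bounded independently of $n$. This qualitative consequence can also be obtained from the Ramsey theorem for matrices in~\cite{DOOV} and the margins computed in~\cite{FSSS}.

\textbf{(iii) Exact counts (Section~\ref{sec:exact}).}
For $k\ge1$ and large $n$ we prove that
\[
N(n,\eps_k)=2\binom{n}{\le k},
\]
and we identify the extremal families. This is an analog of Cover's formula, with margin $\eps_k$ in the role of dimension $k+1$. For example, at margin $1/3$ the earlier bounds are of order $n^9$ and the answer is $2n+2$. We also find the exact count for margins slightly above $1/3$.

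\textbf{(iv) Small margins (Section~\ref{sec:small}).}
Parts (ii) and (iii) are informative when $n$ is large compared to $1/\eps$. For all $n\ge1/\eps^2$, we give an explicit upper bound on $\log N(n,\eps)$ that is tight up to a factor of $1-O(\eps)$. The proof charges each revealed label to a drop in the variance of a random separator. The authors of~\cite{HK} use a variance drop of a similar kind to analyze the generalization of SVMs.

\textbf{Summary.}
Part (i) limits how much the counting theorem of~\cite{BES,MNPY} can be improved, and parts (ii)--(iv) show that these limits are reached. We do not determine the leading constant of $N(n,\eps)$ for general $\eps$, and the constants that depend on $k$ in our proofs are large.

\section{Examples}
\label{sec:ex}

It is convenient to scale points and separators in the same way.

\medskip

\begin{defn}
A $B$-realization of a family $\cF\subseteq\{\pm1\}^n$ consists of vectors $x_1,\dots,x_n$ and $(w_Y)_{Y\in\cF}$ in a Euclidean space, all of squared norm at most $B$, so that
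\[
Y_i\,w_Y\cdot x_i\ge1\qquad\text{for all }Y\in\cF\text{ and }i\in[n].
\]
\end{defn}

Multiplying the points and the unit normals by $1/\sqrt\eps$ gives a $(1/\eps)$-realization of the $\eps$-partitions of $\cX$, and this step can be reversed. So $N(n,\eps)$ is the largest size of a family in $\{\pm1\}^n$ with a $B$-realization for $B=1/\eps$. For this $B$ we have $(B-1)^2=4\kappa$. Setting $w_{-Y}=-w_Y$, we may always close a realized family under negation.

\medskip

\begin{lem}\label{lem:ball}
For every $B>1$ and $m\in[-1,1]^n$, the family of all $Y\in\{\pm1\}^n$ with $\|Y-m\|\le B-1$ has a $B$-realization.
\end{lem}

\begin{proof}
Let $b=B-1$. In $\RR^{n+1}$, take $x_i=(m_i,\sqrt b\,e_i)$ and $w_Y=(1,(Y-m)/\sqrt b)$. The squared norms are at most $1+b$, and $w_Y\cdot x_i=Y_i$.
\end{proof}

We use three choices of the center.

\medskip

\begin{example}\label{ex:three}
The following bounds hold for integers $k\ge0$, $r\ge1$ and $0\le j\le n$.
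\begin{enumerate}
\item[(a)] If $k\le\kappa$ and $n>2k$, then $N(n,\eps)\ge2\binom n{\le k}$.
\item[(b)] If $k+1-1/r\le\kappa$ and $r\le n$, then $N(n,\eps)\ge r\binom{n-r}{k}$.
\item[(c)] If $j(1-j/n)\le\kappa$, then $N(n,\eps)\ge\binom nj$.
\end{enumerate}
\end{example}

\begin{proof}
For (a), take $m=-\one$. The ball contains all vectors with at most $k$ positive entries, and we add their negations.

For (b), let $m_i=-1+2/r$ for $i\le r$ and $m_i=-1$ for $i>r$. If $Y$ has one positive entry among the first $r$ and $k$ positive entries among the rest, then
\[
\|Y-m\|^2=(2-2/r)^2+(r-1)(2/r)^2+4k=4(k+1-1/r).
\]

For (c), take $m=(2j/n-1)\one$. A vector with $j$ positive entries is at squared distance $4j(1-j/n)$ from $m$.
\end{proof}

Near margin $1/3$ we shall need the exact margin of the singletons, which are the vectors with one positive entry. We include the short proof.

\medskip

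\begin{lem}[essentially \cite{FSSS}]\label{lem:single}
Let $r\ge4$. If the singletons in $\{\pm1\}^r$ have a $B$-realization, then $B\ge3-4/r$. For $B=3-4/r$ they have one, even together with the vector $-\one$.
\end{lem}

\begin{proof}
Given a realization, let $h_i=x_i-\frac2r\sum_l x_l$. Expanding gives $\sum_i\|h_i\|^2=\sum_i\|x_i\|^2$, so $\|h_i\|^2\le B$ for some $i$. The vector $w_i$ of the $i$'th singleton satisfies
\[
B\ge w_i\cdot h_i\ge(1-2/r)+2(r-1)/r=3-4/r.
\]
Conversely, let $a=\sqrt{1-2/r}$ and $v_i=\sqrt2(e_i-\one/r)$. Take $x_i=(-a,v_i)$ and $w_i=(a,v_i)$, which have squared norm $3-4/r$. For $-\one$ take $(1/a,0)$, whose squared norm is at most $2\le3-4/r$.
\end{proof}

\section{The Growth Rate}
\label{sec:rate}

Example~\ref{ex:three}(b) is optimal up to a constant factor for every $n$ and $\eps$.

\medskip

\begin{theorem}\label{thm:rate}
Let $k=\lfloor\kappa\rfloor$ and $\eta=k+1-\kappa$. For every $n\ge1$,
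\[
c_k\,n^k\min\{n,1/\eta\}\le N(n,\eps)\le C_k\,n^k\min\{n,1/\eta\},
\]
where $c_k,C_k>0$ depend only on $k$.
\end{theorem}

The gain over the perceptron has two sources. First, a hypothesis that errs on a point is at distance at least $\eps$ from the true separator, but one that errs with full margin is at distance at least $2\eps$. Only errors that are nearly of the second kind cost a factor of $n$ in the count, and this gives the factor $4$. Second, a point on which a cluster of hypotheses is confident must spend part of its norm in the direction of the cluster. This gives the factor $(1-\eps)^2$.

\subsubsection*{Gapped Families}

The first effect is easiest to see when the origin plays no role.

\medskip

\begin{defn}
A family $\cF\subseteq\{\pm1\}^n$ is $R$-gapped if there are vectors $(u_Y)_{Y\in\cF}$ in a ball of squared radius $R$, and vectors $g_1,\dots,g_n$ of norm at most $1$, so that
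\[
g_i\cdot(u_Y-u_{Y'})\ge1\qquad\text{whenever }Y_i=1\text{ and }Y'_i=-1.
\]
For fixed $n$, let $M(R)$ be the largest size of an $R$-gapped family, with $M(R)=0$ for $R<0$.
\end{defn}

The two \emph{sides} of a coordinate $i$ are the subfamilies on which $Y_i=1$ and on which $Y_i=-1$.

\medskip

\begin{lem}\label{lem:gap}
For every integer $k\ge0$ and $0<\eta\le1$, we have $M(k+1-\eta)=O_k(n^k/\eta)$.
\end{lem}

\begin{proof}
We first show that for $0<\tau\le1/2$,
\begin{equation}\label{eq:rec}
M(R)\le\max\big\{M(R-\tau^2)+M(R-1/4),\ \ 1+nM(R-1+2\tau)\big\}.
\end{equation}
Take an $R$-gapped family and center its ball at the origin. Observe that if $\|u\|^2\le R$, $\|g\|\le1$ and $g\cdot u\ge t\ge0$, then $\|u-tg\|^2\le R-t^2$.

For each $i$ there is a real $\theta$ so that $g_i\cdot u_Y\ge\theta$ on the positive side and $-g_i\cdot u_Y\ge1-\theta$ on the negative side. Let $\theta'$ be the point of $[0,1]$ nearest to $\theta$. By the observation, the two sides lie in balls of squared radii $R-\theta'^2$ and $R-(1-\theta')^2$. So for $t_i=\min\{\theta',1-\theta'\}\le1/2$, one side has at most $M(R-t_i^2)$ members and the other has at most $M(R-(1-t_i)^2)$. Call the latter side \emph{far}.

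If some $t_i$ is at least $\tau$, we get the first term in~\eqref{eq:rec}. Otherwise each far side has at most $M(R-1+2\tau)$ members. At most one member of the family lies in no far side, so we get the second term.

We now use induction on $k$. For $0<\eta\le1$ we have
\begin{equation}\label{eq:ind}
1+nM(k-\eta/2)\le An^k/\eta
\end{equation}
with $A=A(k)$. This is trivial for $k=0$ and follows from the induction hypothesis otherwise.

For $R\le k+3/4$, using \eqref{eq:rec} with $\tau=1/16$ gives $M(R)\le\max\{2M(R-2^{-8}),4An^k\}$. After at most $2^8(k+1)$ iterations the argument of $M$ is negative. Hence $M(k+3/4)\le A'n^k$ with $A'=A'(k)$.

Let $C=\max\{A,17A'\}$. We claim that $M(k+1-\eta)\le Cn^k/\eta$. We have just proved this for $\eta\in[1/4,1]$. For $\eta<1/4$, put $\eta'=\eta+\eta^2/16$. Then \eqref{eq:rec} with $\tau=\eta/4$ and \eqref{eq:ind} give
\[
M(k+1-\eta)\le\max\big\{M(k+1-\eta')+A'n^k,\ An^k/\eta\big\}.
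\]
Since $1/\eta-1/\eta'=1/(16+\eta)\ge1/17$, the claim for $\eta'$ implies the claim for $\eta$. Finitely many steps $\eta\mapsto\eta'$ lead into $[1/4,1]$.
\end{proof}

\subsubsection*{Slices and Clusters}

In the next two lemmas, $\cF\subseteq\{\pm1\}^n$ is a family with a fixed $B$-realization. The first one allows us to discard one or two directions.

\medskip

\begin{lem}[Slices]\label{lem:slice}
Let $V$ be a subspace of dimension at most two, and let $P$ be the orthogonal projection to $V^\perp$. Let $j\ge0$ be an integer and $0<\eta\le1$. Suppose that for some vector $z$,
\[
\|Px_i\|^2\,\|Pw_Y-z\|^2\le4(j+1-\eta)\qquad\text{for all }i\in[n]\text{ and }Y\in\cF.
\]
If the projections of the vectors $w_Y$ to $V$ have diameter at most $\ell$, then
\[
|\cF|=O\big((1+\ell/\eta)^2\,n^j/\eta\big).
\]
In particular, $|\cF|=O(n^j/\eta^3)$. The constants depend only on $j$ and on an upper bound on $B$.
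\end{lem}

\begin{proof}
Let $\zeta=\eta/(2(j+1))$. Divide $\cF$ into $O((1+\ell/\eta)^2)$ parts so that in each part the projections to $V$ have diameter at most $\zeta/\sqrt B$. If $Y,Y'$ are in the same part, $Y_i=1$ and $Y'_i=-1$, then
\[
Px_i\cdot(Pw_Y-Pw_{Y'})\ge2-\zeta.
\]
Let $D=\max_i\|Px_i\|$. If $D=0$, each part has at most one member. Otherwise, the vectors $g_i=Px_i/D$ and $u_Y=D\,Pw_Y/(2-\zeta)$ show that each part is $R$-gapped with
\[
R=\frac{4(j+1-\eta)}{(2-\zeta)^2}\le\frac{j+1-\eta}{1-\zeta}\le j+1-\frac\eta2.
\]
Apply Lemma~\ref{lem:gap}. For the last assertion take $\ell=2\sqrt B$.
\end{proof}

Recall that if $c$ is the point of least norm in a compact convex set, then every $w$ in the set satisfies
\begin{equation}\label{eq:center}
w\cdot c\ge\|c\|^2,\qquad\text{or equivalently}\qquad\|w-c\|^2\le\|w\|^2-\|c\|^2.
\end{equation}
The \emph{hull} of a nonempty subfamily is the convex hull of its vectors $w_Y$. Its \emph{center} is the point of least norm in the hull.

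\medskip

\begin{lem}[Clusters]\label{lem:cluster}
For $0<\tau<1$, the family $\cF$ can be divided into at most $2^{B^2/\tau^2}$ clusters so that the center $c$ of each cluster satisfies $|c\cdot x_i|\ge1-\tau$ for all $i$.
\end{lem}

\begin{proof}
Start with $\cF$. Whenever the center $c$ of a part has $|c\cdot x_i|<1-\tau$, replace the part by its two sides at $i$. The center $c'$ of either side has $|c'\cdot x_i|\ge1$, so $\|c'-c\|^2\ge\tau^2/B$. By~\eqref{eq:center}, $\|c'\|^2\ge\|c\|^2+\tau^2/B$. Centers have squared norm at most $B$, so the depth of this process is at most $B^2/\tau^2$.
\end{proof}

After discarding the direction of a center, we bound the product of the remaining norms using the identity
\begin{equation}\label{eq:id}
(B-\alpha^2)(B-\beta^2)=(B-\alpha\beta)^2-B(\alpha-\beta)^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $n\ge2k+2$, the lower bound is Example~\ref{ex:three}(b) with $r=\min\{\lfloor1/\eta\rfloor,\lfloor n/2\rfloor\}$. For smaller $n$ it follows from $N(n,\eps)\ge1$.

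For the upper bound we prove the following, for every integer $k\ge0$ and $0<\eta\le1$. If $\cF$ has a $B$-realization with $B\ge1$ and $(B-1)^2\le4(k+1-\eta)$, then $|\cF|=O_k(n^k/\eta)$. Applying this to the pairs $(k,\eta)$ and $(k+1,1)$ gives the theorem.

Use Lemma~\ref{lem:cluster} with $\tau=1/(B+1)$. There are $O_k(1)$ clusters, so it suffices to bound the size of one cluster $\cG$. Let $c$ be its center and $\sigma_i=\sign(c\cdot x_i)$.

\emph{Part I: At each coordinate, few members of $\cG$ disagree with $\sigma$.}
Let $P$ be the projection to $c^\perp$. By~\eqref{eq:center}, for all $i$ and all $Y\in\cG$,
\[
\|Px_i\|^2\le G:=B-\frac{(1-\tau)^2}{\|c\|^2}\qquad\text{and}\qquad\|Pw_Y\|^2\le R:=B-\|c\|^2.
\]
By~\eqref{eq:id}, $GR\le(B-1+\tau)^2$. Fix $i$. Every $Y\in\cG$ with $Y_i=-\sigma_i$ satisfies
\[
-\sigma_i\,Pw_Y\cdot Px_i=Y_i\,w_Y\cdot x_i+\frac{w_Y\cdot c}{\|c\|^2}\,|c\cdot x_i|\ge2-\tau.
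\]
If there is such a $Y$ then $G>0$, and for $z=-\sigma_i(2-\tau)Px_i/G$ we get
\[
G\,\|Pw_Y-z\|^2\le GR-(2-\tau)^2\le(B-1)^2-4+2\tau(B+1)\le4k+2.
\]
By Lemma~\ref{lem:slice}, there are at most $An^k$ such $Y$, where $A=A(k)$.

\emph{Part II: A large cluster has a more accurate center.}
We may assume that $|\cG|\ge4B(B+1)An^k/\eta$, since otherwise we are done. Let $K$ be the set of convex combinations of $(w_Y)_{Y\in\cG}$ in which every weight is at most $2/|\cG|$. This is a reduced convex hull in the sense of~\cite{BB}. Let $c_*$ be the point of least norm in $K$, and let $\delta=\eta/(2B)$. By Part I, for every $i$,
\[
\sigma_i\,c_*\cdot x_i\ge1-(B+1)\frac{2An^k}{|\cG|}\ge1-\delta.
\]
In particular, $s:=\|c_*\|\ge1/(2\sqrt B)$. Define $\lambda_Y$ by $w_Y\cdot c_*/s=s+\lambda_Y$. At least half of the members of $\cG$ have $\lambda_Y\ge0$. Indeed, if not, the average of $w_Y$ over the other members would be a point of $K$ that violates~\eqref{eq:center}.

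\emph{Part III: Counting the members with $\lambda_Y\ge0$.}
Let $P_*$ be the projection to $c_*^\perp$. For these members we have $\lambda_Y\le\sqrt B$ and
\[
\|P_*w_Y\|^2\le B-s^2-2s\lambda_Y\le(B-s^2)\big(1-\lambda_YB^{-3/2}\big).
\]
Also $\|P_*x_i\|^2\le B-(1-\delta)^2/s^2$, and $(B-1+\delta)^2\le(B-1)^2+\eta\le4(k+1-\eta/2)$. So by~\eqref{eq:id},
\[
\|P_*x_i\|^2\|P_*w_Y\|^2\le4\Big(k+1-\frac\eta2\Big)\big(1-\lambda_YB^{-3/2}\big)\le4\Big(k+1-\frac{\eta+\lambda_Y}{2B^{3/2}}\Big).
\]
For $l=0,1,\dots$, consider the members with $2^l\eta\le\eta+\lambda_Y<2^{l+1}\eta$. If there are any, then $\eta_l:=2^l\eta/(2B^{3/2})$ is at most $1$. Lemma~\ref{lem:slice}, with $\eta_l$ in place of $\eta$ and with $\ell=2^l\eta$, bounds their number by $O_k(2^{-l}n^k/\eta)$. Summing over $l$ gives $|\cG|=O_k(n^k/\eta)$.
\end{proof}

\medskip

\begin{rem}
Suppose that for every $\cX$, each $\eps$-partition is to be described by a list of $K$ points of $\cX$ and $O_\eps(1)$ further bits, to a decoder that knows $\cX$. The perceptron achieves $K=\lfloor1/\eps^2\rfloor$. By the theorem, the least possible $K$ is $\lfloor\kappa\rfloor$.
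\end{rem}

\medskip

\begin{rem}
For hyperplanes with an arbitrary threshold, the maximum number of partitions of margin $\eps$ is $\Theta_\eps(n^k)$ with $k=\lfloor1/(4\eps^2)\rfloor$. The lower bound comes from the $k$-element subsets of an orthonormal set, as in~\cite{MNPY}. For the upper bound, the threshold of a nonconstant partition lies in $[-1,1]$. The partitions whose thresholds lie in a given interval of length $\zeta<2\eps$ form a $(2\eps-\zeta)^{-2}$-gapped family, and Lemma~\ref{lem:gap} applies for small $\zeta$.
\end{rem}

\section{Exact Counts}
\label{sec:exact}

At the margins $\eps_k=1/(2\sqrt k+1)$, Example~\ref{ex:three}(a) is exactly optimal.

\medskip

\begin{theorem}\label{thm:exact}
For every $k\ge1$ there are $\gamma>0$ and $n_0$ so that for all $n\ge n_0$ and $\eps\in[\eps_k-\gamma,\eps_k]$,
\[
N(n,\eps)=2\binom n{\le k}.
\]
The $\eps$-partitions of any set that attains this number form two antipodal Hamming balls of radius $k$.
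\end{theorem}

For the first jump we can also approach from the other side.

\medskip

\begin{theorem}\label{thm:third}
There are $\gamma>0$ and $n_0$ so that for all $n\ge n_0$ and $\eps\in(1/3,1/3+\gamma]$,
\[
N(n,\eps)=2\min\Big\{n,\Big\lfloor\frac{4\eps}{3\eps-1}\Big\rfloor\Big\}+2.
\]
\end{theorem}

The proofs need two lemmas. In the realization behind Example~\ref{ex:three}(a), all points and all separators have first coordinate $\pm1$. The first lemma finds a similar coordinate in every large family.

\medskip

\begin{lem}[A common direction]\label{lem:dir}
For every $k\ge1$ and $\xi>0$ there are $\tau>0$ and $C$ with the following property. Suppose that $\cF\subseteq\{\pm1\}^n$ has a $(2\sqrt k+1+\tau)$-realization and $|\cF|>Cn^{k-1}$. Then $\cF$ has a $(2\sqrt k+1+\xi)$-realization in which, for some unit vector $e$,
\[
|e\cdot x_i|\ge1\quad\text{and}\quad|e\cdot w_Y|\ge1\qquad\text{for all }i\in[n]\text{ and }Y\in\cF.
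\]
\end{lem}

\begin{proof}
Choose $0<\rho<1$ so that $(2\sqrt k+1+\rho)/(1-\rho)^2\le2\sqrt k+1+\xi$. Let $\tau\le\rho$ be small enough in terms of $k$ and $\rho$, and put $B=2\sqrt k+1+\tau$. It suffices to find $e$ for which all the inner products above are at least $1-\rho$ in absolute value, since we can then divide all vectors by $1-\rho$. The constants in $O(\cdot)$ below depend only on $k$.

Let $\cG$ be the largest cluster given by Lemma~\ref{lem:cluster} for this $\tau$. If $C$ is large enough, then Lemma~\ref{lem:slice} with $j=k-1$ and $\eta=\tau/4$ shows that
\begin{equation}\label{eq:big}
\max_i\|Px_i\|^2\cdot\max_{Y\in\cG}\|Pw_Y\|^2>4k-\tau
\end{equation}
for every orthogonal projection $P$ whose kernel has dimension at most two.

Let $c$ be the center of $\cG$, and put $\beta=\|c\|$, $\alpha=(1-\tau)/\beta$ and $e=c/\beta$. Then $|e\cdot x_i|\ge\alpha$ for all $i$, and $e\cdot w_Y\ge\beta$ for all $Y\in\cG$. Apply \eqref{eq:big} with the kernel spanned by $e$. By~\eqref{eq:id},
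\[
4k-\tau<(2\sqrt k+2\tau)^2-B(\alpha-\beta)^2.
\]
So $|\alpha-\beta|=O(\sqrt\tau)$. Since $\alpha\beta=1-\tau$, both $\alpha$ and $\beta$ are within $O(\sqrt\tau)$ of $1$. This gives the required bound for the points.

Now suppose that $|e\cdot w_Z|<1-\rho$ for some $Z\in\cF$, and let $V$ be the span of $e$ and $w_Z$. We claim that the projection of every $x_i$ to $V$ has squared norm at least $1+\rho^2/(4B)-O(\sqrt\tau)$. This is clear if $|e\cdot x_i|\ge1+\rho/2$. Otherwise, the component $u$ of $w_Z$ orthogonal to $e$ satisfies
\[
|u\cdot x_i|\ge1-(1-\rho)(1+\rho/2)\ge\rho/2,
\]
so the squared norm is at least $\alpha^2+\rho^2/(4B)$.

For the kernel $V$, the left side of~\eqref{eq:big} is therefore at most
\[
\Big(B-1-\frac{\rho^2}{4B}\Big)(B-1)+O(\sqrt\tau)\le4k-\frac{\rho^2}6+O(\sqrt\tau).
\]
This contradicts~\eqref{eq:big} when $\tau$ is small.
\end{proof}

Call a $B$-realization \emph{normal} if
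\[
x_i=(-a_i,g_i)\quad\text{and}\quad w_Y=(s_Y,u_Y)\qquad\text{with real numbers }a_i,s_Y\ge1.
\]
In this case $\|g_i\|^2$ and $\|u_Y\|^2$ are at most $b:=B-1$. The second lemma counts families with a normal realization. The vector $c$ in its statement is there for the sake of the induction.

\medskip

\begin{lem}\label{lem:normal}
Fix $B_0\ge3$. For every integer $j\ge0$ there are $\gamma_j>0$ and $m_j$, with $m_0=0$, so that the following holds. Let $n\ge m_j$ and let $\cG\subseteq\{\pm1\}^n$ have a normal $B$-realization with $3\le B\le B_0$. Suppose that a vector $c$ satisfies
\[
u_Y\cdot c\ge\|c\|^2\ \text{ for all }Y\in\cG,\qquad\text{and}\qquad b\,(b-\|c\|^2)\le4(j+\gamma_j).
\]
Then $|\cG|\le\binom n{\le j}$, with equality only if $\cG$ is a Hamming ball of radius $j$.
\end{lem}

\begin{proof}
Assume that $\cG$ is nonempty, so that $\|c\|^2\le b$. Let $w_0=(1,c)$. Every point $w=(s,u)$ in the hull of $\cG$ has $s\ge1$ and $(u-c)\cdot c\ge0$. Hence
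\begin{equation}\label{eq:gain}
\|w\|^2-\|w_0\|^2\ge s^2-1+\|u-c\|^2\ge\|w-w_0\|^2.
\end{equation}
Note also that $B-\|w_0\|^2\le4(j+\gamma_j)/b$.

For $j=0$ take $\gamma_0=1/(4B_0)$. By~\eqref{eq:gain}, every $w_Y$ is at distance less than $1/\sqrt B$ from $w_0$. The vectors of distinct members are at distance at least $2/\sqrt B$ from each other, so $|\cG|\le1$.

For $j\ge1$ take
\[
\theta=\min\Big\{\frac{\gamma_{j-1}}2,\frac1{3B_0^2}\Big\}\qquad\text{and}\qquad\gamma_j=\frac{\theta^2}{12}.
\]
The constants in $O(\cdot)$ below depend only on $j$ and $B_0$, and we take $m_j>m_{j-1}$ large enough in terms of them.

Say that a subfamily $\cH$ \emph{gains} $t$ if $\|w\|^2-\|w_0\|^2\ge4t/b$ for every $w$ in its hull. In this case, by~\eqref{eq:center}, its center $z$ satisfies
\begin{equation}\label{eq:rad}
b\,\|w_Y-z\|^2\le4(j+\gamma_j-t)\qquad\text{for all }Y\in\cH.
\end{equation}
Since $\|g_i\|^2\le b$, we can then bound $|\cH|$ by Lemma~\ref{lem:slice}, with $V$ the first axis.

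Fix a coordinate $i$ and write $x_i=(-a,g)$. There are three cases.

\emph{Case 1: $|w_0\cdot x_i|<1-\theta$.}
The hull of each side is at distance at least $\theta/\sqrt B$ from $w_0$. By~\eqref{eq:gain}, each side gains $b\theta^2/(4B)\ge2\gamma_j$. So $|\cG|=O(n^{j-1})$, which is less than $\binom n{\le j}$. We may therefore assume that no coordinate falls in this case.

\emph{Case 2: $w_0\cdot x_i\le-1+\theta$.}
We bound the size of the positive side, assuming it is nonempty. Here $c\cdot g\le a-1+\theta$, while $u_Y\cdot g\ge1+s_Ya\ge1+a$ on the positive side. Let $c'$ be the point of least norm in the convex hull of these vectors $u_Y$. Then $(c'-c)\cdot g\ge2-\theta$ and $(c'-c)\cdot c\ge0$, so
\[
\|c'\|^2\ge\|c\|^2+\|c'-c\|^2\ge\|c\|^2+4(1-\theta)/b.
\]
Hence $b(b-\|c'\|^2)\le4(j-1+\gamma_{j-1})$. By~\eqref{eq:center}, $u_Y\cdot c'\ge\|c'\|^2$ on this side. We delete the coordinate $i$, which is constant on it, and use the induction hypothesis. The positive side has at most $\binom{n-1}{\le j-1}$ members.

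\emph{Case 3: $w_0\cdot x_i\ge1-\theta$.}
We bound the size of the negative side. Here $c\cdot g\ge a+1-\theta\ge1$. So the component of $g$ along $c$ is a positive multiple of $c$, of squared norm at least $1/b$. The remaining component $g'$ satisfies
\[
\|g'\|^2\le b+1-a^2-1/b.
\]
Let $w=(1+\Delta,u)$ be in the hull of the negative side. Then $\Delta\ge0$ and $(w-w_0)\cdot x_i\le-2+\theta$. Together with $(u-c)\cdot c\ge0$, this gives
\[
-(u-c)\cdot g'\ge2-\theta-\Delta a.
\]
Let $\mu=2/b\le1$. By~\eqref{eq:gain} and the inequality $\|u-c+\mu g'\|^2\ge0$,
\begin{align*}
\|w\|^2-\|w_0\|^2&\ge\Delta^2+2\Delta+2\mu(2-\theta-\Delta a)-\mu^2(b+1-a^2-1/b)\\
&=\frac4b\Big(1-\theta+\frac1{b^2}\Big)+\big(\Delta-\mu(a-1)\big)^2+2\Delta(1-\mu)+2\mu^2(a-1).
\end{align*}
The last three terms are nonnegative, and $1/b^2\ge3\theta$. So the negative side gains $1+2\theta$, and the right side of~\eqref{eq:rad} is at most $4(j-1-\theta)$. If $j=1$ the negative side is empty. If $j\ge2$ it has $O(n^{j-2})$ members. In both cases its size is at most $\binom{n-1}{\le j-1}$.

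To conclude, let $\sigma_i=\sign(w_0\cdot x_i)$. By Cases 2 and 3, the Hamming distances of the members of $\cG$ from $\sigma$ sum to at most
\[
n\binom{n-1}{\le j-1}=\sum_{l\le j}l\binom nl.
\]
This is the sum of distances for the Hamming ball of radius $j$ around $\sigma$. Every other family with at least $\binom n{\le j}$ members has a strictly larger sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound is Example~\ref{ex:three}(a). For the upper bound, take $\gamma_k$ from Lemma~\ref{lem:normal} with $B_0=2\sqrt k+2$. Choose $0<\xi\le1$ so that $(2\sqrt k+\xi)^2\le4(k+\gamma_k)$.

Let $\cF\subseteq\{\pm1\}^n$ be the family of $\eps$-partitions of some set, and suppose that $|\cF|\ge2\binom n{\le k}$. If $\gamma$ is small and $n$ is large, then Lemma~\ref{lem:dir} applies. In the realization it provides, we may assume that $w_{-Y}=-w_Y$. Then the subfamily $\cF^+$ of all $Y$ with $e\cdot w_Y\ge1$ contains exactly one member of each pair $\pm Y$.

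For each $i$ with $e\cdot x_i>0$, negate $x_i$ and the $i$'th entry of every member. This preserves Hamming distances, and it gives a normal realization of $\cF^+$ with $b=2\sqrt k+\xi$. By Lemma~\ref{lem:normal} with $j=k$ and $c=0$, the family $\cF^+$ is a Hamming ball of radius $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
The condition $3-4/r\le1/\eps$ is equivalent to $r\le4\eps/(3\eps-1)$. So the lower bound follows from Lemma~\ref{lem:single} after adding negations. This lower bound exceeds any given constant when $\gamma$ is small and $n_0$ is large.

Let $\cF$ be the family of $\eps$-partitions of an extremal set. Take $\gamma_0$ from Lemma~\ref{lem:normal} with $B_0=4$, and choose $0<\xi\le1$ so that $(2+\xi)^2\le4+4\gamma_0$. Lemma~\ref{lem:dir} applies with $k=1$. As in the previous proof, after sign changes we get a normal realization of a half $\cF^+$ of $\cF$, with $b=2+\xi$.

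On the positive side of a coordinate $i$ in $\cF^+$ we have $u_Y\cdot g_i\ge2$. If this side is nonempty, the point $c$ of least norm in the convex hull of its vectors $u_Y$ has $\|c\|^2\ge4/b$. Thus $b(b-\|c\|^2)\le4\gamma_0$, and by Lemma~\ref{lem:normal} with $j=0$ the side has only one member.

Let $r$ be the number of members of $\cF^+$ that have a positive entry. Then $|\cF|\le2r+2$, and in particular $r\ge4$. Choose one positive coordinate for each of these members. The chosen coordinates are distinct, so $r\le n$, and on them the $r$ members are the singletons. The original $(1/\eps)$-realization, with the same sign changes, realizes these singletons. Lemma~\ref{lem:single} gives $r\le4\eps/(3\eps-1)$.
\end{proof}

\medskip

\begin{rem}
The formula in Theorem~\ref{thm:exact} does not extend to the whole interval $(\eps_{k+1},\eps_k]$. By Example~\ref{ex:three}(b), the coefficient of $n^k$ is unbounded as $\eps$ decreases to $\eps_{k+1}$.
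\end{rem}

\section{Small Margins}
\label{sec:small}

We finally allow $\eps$ to tend to zero with $n$. For $n\le1/\eps^2$, orthonormal points show that $N(n,\eps)=2^n$. The next theorem covers all larger $n$. Let $H$ be the binary entropy function, and for $0\le z\le1$ let
\[
\psi(z)=H\Big(\frac{1-\sqrt{1-z}}2\Big),\qquad\text{so that}\qquad\psi(4p(1-p))=H(p).
\]
The function $\psi$ is increasing and concave (see Appendix~\ref{app}).

\medskip

\begin{theorem}\label{thm:ent}
There is an absolute constant $C$ so that for all $0<\eps<1$ and $n\ge1/\eps^2$,
\[
(1-C\eps)\,n\,\psi\Big(\frac1{\eps^2n}\Big)\le\log_2N(n,\eps)\le n\,\psi\Big(\frac1{\eps^2n}\Big).
\]
\end{theorem}

For instance, at $n=2/\eps^2$ the Sauer--Shelah bound is at least $2^{n-1}$, whereas the theorem gives about $2^{0.601n}$.

\begin{proof}
Let $\cF$ have a $B$-realization with $B=1/\eps$, and let $Y$ be uniform in $\cF$. Define
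\[
p_i=\Pr[Y_i=1\mid Y_1,\dots,Y_{i-1}]\qquad\text{and}\qquad c_i=\EE[w_Y\mid Y_1,\dots,Y_i].
\]
Condition on $Y_1,\dots,Y_{i-1}$. If $0<p_i<1$, then $c_i$ takes two values $c^+$ and $c^-$, and $(c^+-c^-)\cdot x_i\ge2$. Its conditional variance is $p_i(1-p_i)\|c^+-c^-\|^2\ge4p_i(1-p_i)/B$. The increments of the martingale $(c_i)$ are orthogonal, so
\[
\sum_i\EE\big[4p_i(1-p_i)\big]\le B\sum_i\EE\|c_i-c_{i-1}\|^2\le B\,\EE\|w_Y\|^2\le B^2.
\]
By the chain rule for entropy and Jensen's inequality,
\[
\log_2|\cF|=\sum_i\EE\,\psi\big(4p_i(1-p_i)\big)\le n\,\psi(B^2/n).
\]

For the lower bound we may assume that $\eps\le1/5$, by taking $C\ge5$. Let $p\le1/2$ solve $np(1-p)=\kappa$, and let $j=\lfloor pn\rfloor$. Example~\ref{ex:three}(c) gives $N(n,\eps)\ge\binom nj$. In Appendix~\ref{app} we check that $\log_2\binom nj\ge(1-O(\eps))\,nH(p)$. Since $\psi$ is concave and $\psi(0)=0$,
\[
H(p)=\psi\Big(\frac{(1-\eps)^2}{\eps^2n}\Big)\ge(1-\eps)^2\,\psi\Big(\frac1{\eps^2n}\Big).\qedhere
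\]
\end{proof}

\appendix

\section{Two entropy estimates}
\label{app}

The Taylor series of $H$ around $1/2$ gives
\[
\psi(z)=1-\frac1{\ln2}\sum_{l\ge1}\frac{(1-z)^l}{2l(2l-1)}.
\]
Each function $(1-z)^l$ is decreasing and convex on $[0,1]$, so $\psi$ is increasing and concave.

Now let $p$ and $j$ be as in the proof of Theorem~\ref{thm:ent}. We have $pn\ge\kappa\ge4$, so $j=\Omega(1/\eps^2)$. We use the standard bound $\binom nj\ge2^{nH(j/n)}/\sqrt{8j}$, valid for $0<j<n$ (see \cite[Chapter~10]{MS}). Since $H$ is concave and $j/n\le p\le1/2$, we have $nH(j/n)\ge2j$ and $H(j/n)\ge\frac j{pn}H(p)$. Therefore
\[
\log_2\binom nj\ge\Big(1-\frac{\log_2(8j)}{4j}\Big)\Big(1-\frac1\kappa\Big)\,nH(p)\ge(1-O(\eps))\,nH(p).
\]

\end{document}
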